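\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf Continuous-Time Distributed Dynamic Programming for Optimal Control:
Global Convergence and Sharp Gain Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends continuous-time distributed dynamic programming (DP) for networked multi-agent Markov decision problems from policy evaluation to optimal control. Lee, Lim, and Kim proved that a flow of Wang--Elia type evaluates a fixed policy on every connected graph, and left its Q-learning counterpart open. We first prove that this counterpart converges at the centralized exponential rate whenever its coupling gain is at least $47N^{1/4}\ln N/\lambda_2$, where $N$ is the number of agents and $\lambda_2$ is the algebraic connectivity. The condition involves neither the discount factor nor the numbers of states and actions. Polynomial growth in $N$ is necessary: on random cubic graphs without short cycles, the critical exponent is exactly $\log_2((\sqrt{33}-1)/4)=0.2462\ldots$, and below it the flow diverges on an explicit decision process. Next, we give a second DP with self-tuned gains. It converges on every connected graph from every initial condition, even if the agents have different transition models.
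\end{abstract}

\section{Introduction}

In a Markov decision problem (MDP), one seeks a policy that maximizes a discounted sum of rewards~\cite{BT}. In a cooperative multi-agent MDP (MAMDP), the reward is the average of $N$ local rewards. The MAMDP is called networked when each agent knows only its own reward and exchanges parameters with its neighbors in a graph $\mathcal G$.

For this setting, Lee, Lim, and Kim~\cite{LLK} built a continuous-time distributed DP on the proportional-integral coupling of Wang and Elia~\cite{WE}. Their main result is that this flow, as well as a decoupled variant, converges on every connected graph from every initial condition. The result concerns the evaluation of a fixed policy, and the computation of optimal policies is proposed there as a future topic. The proof does not carry over. It uses monotonicity in a Euclidean norm, whereas the Bellman optimality operator is nonlinear and contracts in the maximum norm.

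In this paper, we study that extension. The flow is given a coupling gain $\eta$ and a weight $\alpha$ on its proportional term, so that $\alpha=\eta=1$ is the choice in~\cite{LLK}. The contributions are the following.
\begin{enumerate}
\item The flow is globally exponentially stable for the Bellman optimality equation under an explicit gain condition (Proposition~\ref{p:ges}). For $\alpha=1$ and a common transition model, the condition $\eta\ge47N^{1/4}\ln N/\lambda_2$ suffices on every connected graph, and the rate is the centralized one.
\item No fixed gain $\eta\ge1$ works on all cubic expanders, however small the discount factor (Proposition~\ref{p:girth}). For $0<\alpha<2$, we determine the exact exponent of the critical gain on random cubic graphs without short cycles (Proposition~\ref{p:sharp}). For $\alpha>2$, the critical gain on expanders of logarithmic girth is $\Theta(\ln N)$.
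\item A version with locally adapted gains needs no gain condition (Proposition~\ref{p:adapt}). It has the convergence guarantee of~\cite{LLK} under the same assumption on the network, and it also covers optimal control and heterogeneous models.
\end{enumerate}

The closest later work is that of Lim and Lee~\cite{LL1}, who obtained exponential rates for the policy evaluation flow; see also~\cite{GDB}. These analyses are Euclidean. Distributed Q-learning methods~\cite{KMP,LL2,MZMH} use averaging without integral action, and they control disagreement through small step-sizes or repeated averaging rounds. The weight $\alpha$ appears in~\cite{GC}. Large fixed gains~\cite{LS,LAL} and adaptive gains~\cite{LDSL} are known ways to handle nonconvex local costs with a convex sum, and we borrow both ideas. Synchronization in non-Euclidean norms under purely diffusive coupling is studied in~\cite{AS}. In view of these works, one expects some large gain to suffice. What is new, to our knowledge, is the size of that gain, the proof that Bellman operators require it, and the adaptive result for operators that contract in an arbitrary norm.

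\section{Preliminaries}

\subsection{Notation and terminology}
We write $\|\cdot\|_p$ for the $\ell_p$ norm and its induced matrix norm, $\|X\|_{\max}$ for the largest modulus of an entry of $X$, $z^\dagger$ for the complex conjugate, and $d^+/dt$ for the upper right Dini derivative. Let $\Pi:=I_N-\frac1N\mathbf 1_N\mathbf 1_N^T$. The letters $C,c$ denote positive constants that may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

\subsection{Graph theory}
The graph $\mathcal G$ is simple and undirected, with $N\ge2$ nodes, neighbor sets $\mathcal N_i$, adjacency matrix $W$, and Laplacian $L$. The second smallest eigenvalue of $L$ is $\lambda_2$.
\begin{assumption}\label{a:conn}
The algebraic connectivity $\lambda_2$ is positive, i.e., the network is connected.
\end{assumption}
A graph is cubic if every degree is three, and its girth is the length of a shortest cycle. For even $N$ and fixed $g\ge3$, let $\mathbb G(N,g)$ be a uniformly random cubic graph on $N$ nodes with girth at least $g$. We use four known facts.
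\begin{itemize}
\item[(G1)] In the configuration model, each node has three half-edges, and the half-edges are matched uniformly at random. The probability that there is no cycle shorter than $g$, including loops and double edges, has a positive limit. Conditioned on this event, the graph is $\mathbb G(N,g)$~\cite{Bol}. Hence a property that holds w.h.p.\ in the configuration model, or in $\mathbb G(N,3)$, holds w.h.p.\ in $\mathbb G(N,g)$.
\item[(G2)] For every $\epsilon>0$, w.h.p.\ all adjacency eigenvalues of $\mathbb G(N,3)$ except the largest have modulus at most $2\sqrt2+\epsilon$~\cite{Fri}. In particular, the graph is connected w.h.p.
\item[(G3)] W.h.p., every ball of radius $\lfloor\frac15\log_2N\rfloor$ in $\mathbb G(N,3)$ contains at most one cycle~\cite[Lemma~2.1]{LSly}.
\item[(G4)] There is an infinite family of cubic graphs with $\lambda_2\ge3-2\sqrt2$ and girth at least $c\ln N$~\cite{Mor}.
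\end{itemize}

\subsection{Markov decision process}
Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, and let $\gamma\in(0,1)$ be the discount factor. The expected rewards form a vector $R\in\mathbb R^{|\mathcal S||\mathcal A|}$, and the transition probabilities form a row-stochastic matrix $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$. With $M(Q)(s):=\max_aQ(s,a)$, the optimal Q-function is the unique solution of
\[
Q^*=R+\gamma PM(Q^*),
\]
and every policy that is greedy for $Q^*$ is optimal~\cite{BT}.

\section{Multi-agent MDP}
Let $\mathcal A$ now be the joint action set. Agent $i$ knows a reward vector $R_i$ and a transition matrix $P_i$. Their averages over the agents are $R_c$ and $P_c$. The model is \emph{common} if all $P_i$ coincide, as in~\cite{LLK}.

\begin{problem}[Distributed optimal control problem]\label{prob}
Using only its own data and messages from its neighbors, each agent must compute the optimal Q-function $Q^*$ of the MDP $(R_c,P_c,\gamma)$.
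\end{problem}

The local vector field of agent $i$ is
\begin{equation}\label{e:control}
F_i(\theta)=D\bigl(R_i+\gamma P_iM(\theta)-\theta\bigr),
\end{equation}
where $D$ is diagonal with entries in $[d_{\min},1]$ and $d_{\min}>0$. The choice $D=I$ gives value iteration in continuous time, and a general $D$ gives the mean dynamics of Q-learning. The policy evaluation problem in~\cite{LLK} has instead
\begin{equation}\label{e:eval}
F_i(\theta)=\Phi^TD(R_i^\pi+\gamma P^\pi\Phi\theta-\Phi\theta),
\end{equation}
where the feature matrix $\Phi$ has full column rank, and the diagonal of $D$ is a positive stationary distribution of the state transition matrix $P^\pi$. We treat both problems through one assumption on maps $F_i:\mathbb R^q\to\mathbb R^q$ and their average $F:=\frac1N\sum_iF_i$.

\begin{assumption}\label{a:F}
There are a norm $\|\cdot\|$, a point $\theta^*$, and constants $\ell\ge\mu>0$ and $h\ge0$ such that each $F_i$ is $\ell$-Lipschitz, each $F_i-F_j$ is $h$-Lipschitz, and
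\[
\lim_{\epsilon\downarrow0}\frac{\|\theta-\theta^*+\epsilon F(\theta)\|-\|\theta-\theta^*\|}{\epsilon}\le-\mu\|\theta-\theta^*\|\qquad\text{for all }\theta.
\]
\end{assumption}
The inequality implies that $\theta^*$ is the unique zero of $F$. Assumptions~\ref{a:conn} and~\ref{a:F} are in force throughout.

\section{Continuous-time distributed dynamic programming}
A bar denotes stacking over agents: $\bar\theta=(\theta^1,\dots,\theta^N)$, $\bar F(\bar\theta)=(F_i(\theta^i))_i$, and $\bar\theta^*=\mathbf 1_N\otimes\theta^*$. For a real $N\times N$ matrix $X$, put $\bar X:=X\otimes I_q$. The norm $|\bar x|:=\max_i\|x^i\|$ satisfies $|\bar X\bar x|\le\|X\|_\infty|\bar x|$. We also write $\mathcal L_ix:=\sum_{j\in\mathcal N_i}(x^i-x^j)$.

\subsection{Centralized dynamic programming}
The benchmark is the centralized flow $\dot\theta_t=F(\theta_t)$. The following standard facts~\cite{BT,BM} show that it converges at rate $\mu$.

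\begin{proposition}\label{p:central}
The fields~\eqref{e:control} satisfy Assumption~\ref{a:F} in the maximum norm with
\[
\theta^*=Q^*,\qquad\ell=2,\qquad\mu=(1-\gamma)d_{\min},\qquad h=\gamma\max_{i,j}\|P_i-P_j\|_\infty.
\]
The fields~\eqref{e:eval} satisfy it in the Euclidean norm with $\mu=(1-\gamma)\lambda_{\min}(\Phi^TD\Phi)$ and $h=0$. Under Assumption~\ref{a:F}, if $\dot\theta_t=F(\theta_t)+\delta_t$, then
\begin{equation}\label{e:iss}
\frac{d^+}{dt}\|\theta_t-\theta^*\|\le-\mu\|\theta_t-\theta^*\|+\|\delta_t\|.
\end{equation}
\end{proposition}
\begin{proof}
The map $M$ is nonexpansive in the maximum norm, which gives $\ell$ and $h$ for~\eqref{e:control}. For $\epsilon\le1$, the $j$th entry of
\[
\theta-Q^*+\epsilon F(\theta)=(I-\epsilon D)(\theta-Q^*)+\epsilon\gamma DP_c(M(\theta)-M(Q^*))
\]
has modulus at most $(1-\epsilon(1-\gamma)D_{jj})\|\theta-Q^*\|_\infty$, which gives $\mu$. For~\eqref{e:eval}, stationarity and the Cauchy--Schwarz inequality give $x^TDP^\pi x\le x^TDx$, and we take $x=\Phi(\theta-\theta^*)$. Finally, \eqref{e:iss} follows from the triangle inequality.
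\end{proof}

\subsection{Distributed dynamic programming version~1}
For $\alpha,\eta>0$, consider
\begin{equation}\label{e:v1}
\frac d{dt}\bar\theta_t=\bar F(\bar\theta_t)-\alpha\eta\bar L\bar\theta_t-\eta\bar L\bar w_t,\qquad
\frac d{dt}\bar w_t=\eta\bar L\bar\theta_t.
\end{equation}
Algorithm~\ref{alg1} gives its local form. With~\eqref{e:eval} and $\alpha=\eta=1$, it is the first algorithm of~\cite{LLK}. Multiplying $\bar F$ and $\eta$ by the same constant only rescales time, so the gain is always measured relative to the speed of the local update.

\begin{algorithm}[h]
\caption{Fixed gains}\label{alg1}
\begin{algorithmic}[1]
\State Each agent $i$ chooses arbitrary $\theta_0^i,w_0^i\in\mathbb R^q$.
\State For $t\ge0$, it integrates $\dot\theta^i_t=F_i(\theta^i_t)-\alpha\eta\mathcal L_i\theta_t-\eta\mathcal L_iw_t$ and $\dot w^i_t=\eta\mathcal L_i\theta_t$.
\end{algorithmic}
\end{algorithm}

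\begin{proposition}[Equilibrium points]\label{p:eq}
The equilibria of~\eqref{e:v1} are the pairs $(\bar\theta^*,\bar w_\infty)$ with $\eta\bar L\bar w_\infty=\bar F(\bar\theta^*)$. There is exactly one for each value of the conserved quantity $\sum_iw^i_t$.
\end{proposition}

The proof is in Appendix~\ref{app:eq}. To state the stability result, let $\alpha\ne2$, let $z_\pm$ be the roots of $z^2-\alpha z+1$, and define
\[
a_\alpha:=\min_\pm\re z_\pm>0,\qquad c_\alpha:=\frac{|z_+|+|z_-|}{|z_+-z_-|}\ge1,\qquad H(t):=\max_\pm\|e^{-z_\pm tL}\Pi\|_\infty.
\]
We call $\tau>0$ \emph{admissible} if
\begin{equation}\label{e:adm}
c_\alpha\int_0^\infty e^{t/\tau}H(t)\,dt\le\tau.
\end{equation}
This notion depends only on $\mathcal G$ and $\alpha$.

\begin{proposition}[Global exponential stability]\label{p:ges}
Let $\alpha\neq2$.
\begin{enumerate}
\item[(a)] Let $\tau$ be admissible, and let $\eta>\ell\tau(1+h/\mu)$. Let $0<\rho<\mu-h\ell\tau/(\eta-\ell\tau)$; if $h=0$, then $\rho=\mu$ is also allowed. There is a constant $C$, independent of the initial condition, such that every solution of~\eqref{e:v1} satisfies
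\[
|\bar\theta_t-\bar\theta^*|+|\bar w_t-\bar w_\infty|\le Ce^{-\rho t}\bigl(|\bar\theta_0-\bar\theta^*|+|\bar w_0-\bar w_\infty|\bigr),
\]
where $\bar w_\infty$ is the equilibrium value with $\sum_iw^i_\infty=\sum_iw^i_0$.
\item[(b)] On every connected graph, an admissible value is
\[
\tau=\frac{10c_\alpha}{a_\alpha}\,\frac{N^{\beta}\ln N}{\lambda_2},\qquad\beta:=\max\Bigl\{\frac{2-\alpha}4,0\Bigr\}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ges}. For $\alpha<2$, the numbers $z_\pm$ are not real, so $e^{-z_\pm tL}$ is not an averaging matrix and can expand the maximum norm. This is the source of the factor $N^\beta$. We next show that Bellman operators can exploit this expansion.

Fix $\mathcal G$, $\alpha$, and $\gamma$, and consider~\eqref{e:v1} with the fields~\eqref{e:control}, a common model, and $D=I$. A gain $\eta$ is \emph{safe} if $\theta^i_t\to Q^*$ for every such MAMDP, every initial condition, and every $i$. It is \emph{unsafe} if some such MAMDP with $3N$ states has a solution along which $\|\theta^i_t\|_\infty$ grows exponentially for every $i$. By Proposition~\ref{p:ges}, every $\eta>2\tau$ is safe, with rate $1-\gamma$.

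\begin{proposition}[Divergence on graphs of large girth]\label{p:girth}
For every $\alpha>0$ and $\gamma\in(0,1)$, there is a constant $C_0$ such that each $\eta\ge1$ is unsafe on every connected cubic graph of girth at least $C_0\eta$.
\end{proposition}

The proof is in Appendix~\ref{app:girth}. It follows that the theorem of~\cite{LLK} becomes false if~\eqref{e:eval} is simply replaced by~\eqref{e:control}. It also follows that Proposition~\ref{p:ges} has the right order for $\alpha>2$: on the graphs in (G4), every gain in $[1,c\ln N]$ is unsafe, and every gain above $C\ln N$ is safe. For $\alpha<2$, the threshold is much larger.

\begin{proposition}[Critical gain]\label{p:sharp}
Let $0<\alpha<2$, $\gamma\in(0,1)$, and
\[
\kappa:=\log_2\frac{\sqrt{\alpha^2+32}-\alpha}{4}\in(0,\tfrac12).
\]
For every $\epsilon\in(0,\kappa)$ and every sufficiently large fixed $g$, the graph $\mathbb G(N,g)$ has both of the following properties w.h.p.:
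\begin{enumerate}
\item[(a)] every $\eta\ge N^{\kappa+\epsilon}$ is safe;
\item[(b)] every $\eta\in[1,N^{\kappa-\epsilon}]$ is unsafe.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The divergence is not caused by ties between optimal actions. The construction allows any rewards that depend only on the action, so the optimal policy can be made unique.

\subsection{Distributed dynamic programming version~2}
Proposition~\ref{p:girth} shows that no single gain $\eta\ge1$ serves all networks. We therefore let each agent adapt its own scalar gain $\eta^i_t$, as in Algorithm~\ref{alg2}. Freezing all gains at $\eta$ and putting $v=\eta w$ recovers Algorithm~\ref{alg1}. Each message carries one additional scalar. No agent needs to know $N$, $\lambda_2$, or the norm and constants in Assumption~\ref{a:F}.

\begin{algorithm}[h]
\caption{Self-tuned gains}\label{alg2}
\begin{algorithmic}[1]
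\State Each agent $i$ chooses arbitrary $\theta_0^i,v_0^i\in\mathbb R^q$ and $\eta_0^i\in\mathbb R$.
\State For $t\ge0$, it integrates
\begin{align*}
\dot\theta^i_t&=F_i(\theta^i_t)-\alpha\eta^i_t\mathcal L_i\theta_t-\mathcal L_iv_t,\\
\dot v^i_t&=(\eta^i_t)^2\mathcal L_i\theta_t,\\
\dot\eta^i_t&=\min\{1,\|\mathcal L_i\theta_t\|_2\}-\mathcal L_i\eta_t.
\end{align*}
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Global convergence]\label{p:adapt}
For every $\alpha>0$, every connected graph, and every initial condition, the solution of Algorithm~\ref{alg2} exists for all $t\ge0$ and satisfies $\bar\theta_t\to\bar\theta^*$. Moreover, $\bar v_t$ converges, and the gains $\eta^i_t$ converge to a common finite limit.
\end{proposition}

The proof is in Appendix~\ref{app:adapt}. By Proposition~\ref{p:central}, this one algorithm solves both the evaluation problem of~\cite{LLK} and Problem~\ref{prob}.

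\begin{example}
Consider Problem~\ref{prob} with a common model and $D=I$. For $\alpha=1$, we have $a_\alpha=1/2$ and $c_\alpha=2/\sqrt3$. Hence $\eta\ge47N^{1/4}\ln N/\lambda_2$ gives $\|\theta^i_t-Q^*\|_\infty=O(e^{-(1-\gamma)t})$. By Proposition~\ref{p:sharp} and (G2), the exponent $1/4$ cannot be replaced by any number below $\kappa=0.2462\ldots$, whatever the constant factor. For $\alpha=5/2$, we have $a_\alpha=1/2$ and $c_\alpha=5/3$, and $\eta\ge67\ln N/\lambda_2$ gives the same rate. Thus a constant change in the proportional weight reduces the required gain from polynomial to logarithmic in $N$.
\end{example}

\section{Conclusion}
The Wang--Elia form of distributed DP extends to optimal control, with a gain that must grow with the network or be adapted to it. The thresholds found here belong to this flow and are not lower bounds for all distributed methods. With a common model, for instance, the agents could average their reward vectors first. Several questions remain. For $\alpha=1$, the exponent is exact on random cubic graphs without short cycles, but the worst exponent of $\eta\lambda_2$ over all graphs is only located between $0.2462$ and $0.25$. We have not determined the threshold at $\alpha=2$ or a rate for Algorithm~\ref{alg2}, and we have not analyzed sampled versions.

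\begin{thebibliography}{99}\small
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{LLK} D. Lee, H.-D. Lim, and D. W. Kim, ``Continuous-time distributed dynamic programming for networked multi-agent Markov decision processes,'' arXiv:2307.16706.
\bibitem{WE} J. Wang and N. Elia, ``Control approach to distributed optimization,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{LL1} H.-D. Lim and D. Lee, ``A primal-dual perspective for distributed TD-learning,'' arXiv:2310.00638.
\bibitem{GDB} A. Gokhale, A. Davydov, and F. Bullo, ``Contractivity of distributed optimization and Nash seeking dynamics,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
\bibitem{KMP} S. Kar, J. M. F. Moura, and H. V. Poor, ``QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations,'' arXiv:1205.0047.
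\bibitem{LL2} H.-D. Lim and D. Lee, ``A finite time analysis of distributed Q-learning,'' arXiv:2405.14078.
\bibitem{MZMH} S. Maity, F. Zhu, A. Mitra, and R. W. Heath Jr., ``Variance-reduced Q-learning over static and time-varying networks,'' arXiv:2607.21876.
\bibitem{GC} B. Gharesifard and J. Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{LS} S. Lee and H. Shim, ``Blended dynamics approach to distributed optimization: Sum convexity and convergence rate,'' \emph{Automatica}, vol. 141, 2022.
\bibitem{LAL} W. Li, P. J. Antsaklis, and H. Lin, ``Primal-dual algorithm for distributed optimization: A dissipativity-based perspective,'' arXiv:2602.07196.
\bibitem{LDSL} Z. Li, Z. Ding, J. Sun, and Z. Li, ``Distributed adaptive convex optimization on directed graphs via continuous-time algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
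\bibitem{AS} Z. Aminzare and E. D. Sontag, ``Some remarks on spatial uniformity of solutions of reaction-diffusion PDE's and a related synchronization problem for ODE's,'' arXiv:1312.7145.
\bibitem{Bol} B. Bollob\'as, ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{European J. Combin.}, vol. 1, 1980.
\bibitem{Fri} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, 2008.
\bibitem{LSly} E. Lubetzky and A. Sly, ``Cutoff phenomena for random walks on random regular graphs,'' \emph{Duke Math. J.}, vol. 153, 2010.
\bibitem{Mor} M. Morgenstern, ``Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$,'' \emph{J. Combin. Theory Ser. B}, vol. 62, 1994.
\bibitem{BM} V. S. Borkar and S. P. Meyn, ``The ODE method for convergence of stochastic approximation and reinforcement learning,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
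\bibitem{LP} V. A. Liskevich and M. A. Perelmuter, ``Analyticity of submarkovian semigroups,'' \emph{Proc. Amer. Math. Soc.}, vol. 123, 1995.
\bibitem{FN} A. Fig\`a-Talamanca and C. Nebbia, \emph{Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees}. Cambridge Univ. Press, 1991.
\bibitem{LPer} E. Lubetzky and Y. Peres, ``Cutoff on all Ramanujan graphs,'' \emph{Geom. Funct. Anal.}, vol. 26, 2016.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Proposition~\ref{p:eq}}\label{app:eq}
At an equilibrium, $\bar L\bar\theta=0$, so all $\theta^i$ equal one vector $\theta$. Summing the first equation of~\eqref{e:v1} over the agents gives $F(\theta)=0$, and hence $\theta=\theta^*$. The remaining equation is $\eta\bar L\bar w_\infty=\bar F(\bar\theta^*)$. It is solvable because $\sum_iF_i(\theta^*)=0$, and its solution is unique up to adding the same vector to every $w^i_\infty$. Finally, $\sum_iw^i_t$ is conserved because $\mathbf 1_N^TL=0$. \qed

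\subsection{Proof of Proposition~\ref{p:ges}}\label{app:ges}
\emph{Part (a).} Define
\[
\hat x:=\frac1N\sum_i\theta^i-\theta^*,\qquad\bar x:=\bar\Pi\bar\theta,\qquad\bar y:=\bar w-\bar w_\infty,\qquad u^i:=F_i(\theta^i)-F_i(\theta^*)-F(\theta^*+\hat x).
\]
Since $F(\theta^*)=0$, we have
$u^i=[F_i(\theta^i)-F_i(\theta^*+\hat x)]+[(F_i-F)(\theta^*+\hat x)-(F_i-F)(\theta^*)]$.
This gives the first inequality below. The second follows by averaging~\eqref{e:v1} and applying~\eqref{e:iss}:
\begin{equation}\label{e:two}
|\bar u|\le\ell|\bar x|+h\|\hat x\|,\qquad\frac{d^+}{dt}\|\hat x\|\le-\mu\|\hat x\|+\ell|\bar x|.
\end{equation}
Both $\bar x$ and $\bar y$ lie in the range of $\bar\Pi$. Since $\bar\Pi$ removes any term common to all agents,
\begin{equation}\label{e:lin}
\frac d{dt}\begin{bmatrix}\bar x\\\bar y\end{bmatrix}=-\eta(B\otimes\bar L)\begin{bmatrix}\bar x\\\bar y\end{bmatrix}+\begin{bmatrix}\bar\Pi\bar u\\0\end{bmatrix},\qquad B:=\begin{bmatrix}\alpha&1\\-1&0\end{bmatrix}.
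\end{equation}
The eigenvalues of $B$ are $z_\pm$. A norm dominates the spectral radius, so $H(t)\ge e^{-a_\alpha\lambda_2t}$, and~\eqref{e:adm} forces $a_\alpha\lambda_2>1/\tau$. The free response of~\eqref{e:lin} is therefore at most $C\Delta_0e^{-\eta t/\tau}$, where $\Delta_0:=|\bar\theta_0-\bar\theta^*|+|\bar w_0-\bar w_\infty|$. By diagonalizing $B$, the forced part of $\bar x_t$ is $\int_0^t\bar{\mathcal K}(\eta t')\bar u_{t-t'}\,dt'$, with the real matrix
\[
\mathcal K(t)=\frac{z_+e^{-z_+tL}-z_-e^{-z_-tL}}{z_+-z_-}\,\Pi,\qquad\|\mathcal K(t)\|_\infty\le c_\alpha H(t).
\]
For finite $T$, let $X:=\sup_{t\le T}e^{\rho t}|\bar x_t|$ and $Y:=\sup_{t\le T}e^{\rho t}\|\hat x_t\|$. From~\eqref{e:adm} and~\eqref{e:two},
\begin{equation}\label{e:sg}
X\le C\Delta_0+\frac\tau\eta(\ell X+hY)\quad\text{if }\rho\le\frac\eta\tau,\qquad
Y\le\Delta_0+\frac{\ell X}{\mu-\rho}\quad\text{if }\rho<\mu.
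\end{equation}
Note that $\mu\le\ell<\eta/\tau$. If $\rho<\mu-h\ell\tau/(\eta-\ell\tau)$, then both inequalities apply and $\frac{\ell\tau}\eta(1+\frac h{\mu-\rho})<1$. Hence $X+Y\le C\Delta_0$ uniformly in $T$. If $h=0$, the first inequality with exponent $\eta/\tau$ gives $|\bar x_t|\le C\Delta_0e^{-\eta t/\tau}$, and then~\eqref{e:two} gives $\|\hat x_t\|\le C\Delta_0e^{-\mu t}$. In both cases $|\bar u_t|\le C\Delta_0e^{-\rho t}$ with $\rho<\eta/\tau$, so~\eqref{e:lin} yields the same bound for $\bar y_t$.

\emph{Part (b).} We first claim that $\|e^{-z_\pm tL}\|_\infty\le N^\beta$. For $\alpha>2$, these matrices are stochastic. For $\alpha<2$, we have $|z_\pm|=1$ and $\re z_\pm=\alpha/2$, and it suffices to show that they are nonexpansive in $\ell_p$ for $p=1/\beta=4/(2-\alpha)$. This is the sector estimate of~\cite{LP}, whose proof we include. Let $z=z_\pm$, $\dot x=-zLx$, and $\psi(\zeta):=|\zeta|^{p-2}\zeta$. Then
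\[
\frac1p\frac d{dt}\|x\|_p^p=-\sum_{\text{edges }\{i,j\}}\re\bigl[z(x_i-x_j)(\psi(x_i)-\psi(x_j))^\dagger\bigr].
\]
Along the segment $\zeta=x_j+ub$, where $b=x_i-x_j$ and $u\in[0,1]$, differentiation gives
\[
b\Bigl(\frac d{du}\psi(\zeta)\Bigr)^\dagger=|\zeta|^{p-2}|b|^2\Bigl(\frac p2+\frac{p-2}2\,\omega\Bigr)\quad\text{for some }|\omega|=1.
\]
Since $\re[z(\frac p2+\frac{p-2}2\omega)]\ge\frac{p\alpha}4-\frac{p-2}2=0$, every summand is nonnegative. This proves the claim.

Using also $\|\Pi\|_\infty\le2$ and $\|\cdot\|_\infty\le\sqrt N\|\cdot\|_2$, we obtain
$H(t)\le\min\{2N^\beta,\sqrt Ne^{-a_\alpha\lambda_2t}\}$.
Put $T:=\ln N/(a_\alpha\lambda_2)$, so that the proposed value is $\tau=10c_\alpha N^\beta T$. Then $T/\tau\le0.1$ and $1/\tau\le a_\alpha\lambda_2/4$. Moreover, $H(t)\le e^{-a_\alpha\lambda_2t/2}$ for $t\ge T$. Therefore
\[
\int_0^\infty e^{t/\tau}H(t)\,dt\le2e^{0.1}N^\beta T+\frac{4T}{\ln N}\le9N^\beta T,
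\]
which proves~\eqref{e:adm}. \qed

\subsection{Proof of Proposition~\ref{p:girth}}\label{app:girth}
For $\sigma\in\mathbb C$ with $\re\sigma>0$, define the polynomial
\[
G_\sigma(\lambda):=\sigma+1+\alpha\eta\lambda+\eta^2\lambda^2/\sigma.
\]
The first lemma turns approximate null vectors of $G_\sigma(L)$, one peaked at each node, into an exact diverging solution. The peaks make different agents select different greedy actions, although their model is common.

\begin{lemma}\label{l:mdp}
Let $\re\sigma>0$, let $Z\in\mathbb C^{N\times N}$ have unit diagonal, and put $U:=\frac4\gamma G_\sigma(L)Z$. If
\begin{equation}\label{e:crit}
\|U\|_{\max}\le1\qquad\text{and}\qquad\varrho:=\max_{i\ne k,\ l}\bigl(|Z_{ik}|+|U_{il}-Z_{ik}U_{kl}|\bigr)<1,
\end{equation}
then $\eta$ is unsafe.
\end{lemma}
\begin{proof}
Choose $m\ge3$ with $\cos(\pi/m)>\varrho$. The states are $s=(l,\omega)$ and the actions are $a=(k,\chi)$, where $l,k\in\{1,\dots,N\}$, $\omega^3=1$, and $\chi^m=1$. (To view these as joint actions, give all agents but one a single action.) Put $\Gamma=\Gamma(s,a):=\chi+\omega U_{kl}$. From $(s,a)$, the next state is $(k,\omega')$ with probability
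\[
\tfrac13\bigl(1+\tfrac12\re(\Gamma/\omega')\bigr).
\]
These three numbers sum to one, and they are nonnegative because $|\Gamma|\le2$. Since $\sum\omega'=\sum\omega'^2=0$, any function of the form $V(k,\omega')=b+\re(\omega'y_k)$ satisfies
\begin{equation}\label{e:PV}
(PV)(s,a)=b+\tfrac14\re(\Gamma y_k).
\end{equation}

Let the rewards $R_i$ be any functions of the action, and choose $\bar w_\circ$ with $\eta\mathcal L_iw_\circ=R_i-R_c$. Take $A>0$ with $A(\cos(\pi/m)-\varrho)\ge2\|R_c\|_\infty$, and set
\[
y_t:=Ae^{\sigma t},\qquad p^i_t:=\max_\chi\{R_c(i,\chi)+\re(\chi y_t)\}\ge\cos(\pi/m)|y_t|-\|R_c\|_\infty.
\]
Let $b_t,v_t\in\mathbb R^N$ solve the linear system
$\dot b=-(1-\gamma)b+\gamma p-\alpha\eta Lb-\eta Lv$, $\dot v=\eta Lb$. We claim that
\begin{align*}
\theta^i_t(s,a)&=R_c(a)+b^i_t+\re\bigl(\Gamma Z_{ik}y_t\bigr),\\
w^i_t(s,a)&=w^i_\circ(s,a)+v^i_t+\re\bigl(\Gamma[\eta LZ/\sigma]_{ik}y_t\bigr)
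\end{align*}
solves~\eqref{e:v1}. The equation for $\bar w$ is immediate.

To check the other equation, fix an agent $i$ and a state $(l,\omega)$. The largest value of $\theta^i_t$ among actions with $k=i$ is $b^i_t+p^i_t+\re(\omega U_{il}y_t)$. By~\eqref{e:crit}, an action with $k\ne i$ has value at most
\[
b^i_t+\|R_c\|_\infty+\varrho|y_t|+\re(\omega U_{il}y_t),
\]
which is no larger, by the choice of $A$. Hence $M(\theta^i_t)(l,\omega)=b^i_t+p^i_t+\re(\omega U_{il}y_t)$, and~\eqref{e:PV} gives
\[
\bigl(R_i+\gamma PM(\theta^i_t)\bigr)(s,a)=R_i(a)+\gamma(b^i_t+p^i_t)+\tfrac\gamma4\re(\Gamma U_{ik}y_t).
\]
On the other hand, direct substitution gives
\[
\bigl(\dot\theta^i_t+\theta^i_t+\alpha\eta\mathcal L_i\theta_t+\eta\mathcal L_iw_t\bigr)(s,a)=R_i(a)+\gamma(b^i_t+p^i_t)+\re\bigl(\Gamma[G_\sigma(L)Z]_{ik}y_t\bigr).
\]
The right-hand sides agree, which proves the claim. At a fixed state, the values of the actions $(i,\chi)$ span an interval of length at least $2\cos(\pi/m)|y_t|-2\|R_c\|_\infty$. Thus $\|\theta^i_t\|_\infty\ge\frac A2e^{t\re\sigma}-\|R_c\|_\infty$.
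\end{proof}

From now on, the graph is cubic. Let $[W_r]_{ik}$ count the non-backtracking walks of length $r$ from $i$ to $k$, i.e., the walks that never immediately reverse an edge. Two nodes are joined by at most one such walk of length less than half the girth. Also,
\begin{equation}\label{e:nb}
W_0=I,\quad W_1=W,\quad WW_1=W_2+3I,\quad WW_r=W_{r+1}+2W_{r-1}\quad(r\ge2).
\end{equation}
For a finitely supported sequence $f$, put $\langle f\rangle:=\sum_{r\ge0}f(r)W_r$. Then~\eqref{e:nb} gives $L\langle f\rangle=\langle\Lambda f\rangle$, where, with $\Delta f(r):=f(r+1)-f(r)$,
\begin{equation}\label{e:Lam}
\Lambda f(0)=-3\Delta f(0),\qquad\Lambda f(r)=\Delta f(r-1)-2\Delta f(r)\quad(r\ge1).
\end{equation}
The eigenfunctions of $\Lambda$ are the classical spherical functions of the tree~\cite{FN}.

\begin{lemma}\label{l:sph}
For $1<|\xi|<\sqrt2$, let
\[
\lambda(\xi):=3-\xi-\frac2\xi,\qquad k_\xi:=\frac{4-\xi^2}{3(2-\xi^2)},\qquad\varphi_\xi(r):=k_\xi\xi^{-r}+(1-k_\xi)(\xi/2)^r.
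\]
Then $\varphi_\xi(0)=1$, $\Lambda\varphi_\xi=\lambda(\xi)\varphi_\xi$, $\lambda(|\xi|)>0$, and $|\varphi_\xi(r)|\le(1-\lambda(|\xi|)/3)^r$.
\end{lemma}
\begin{proof}
The two identities follow by substitution, and they determine $\varphi_\xi$ uniquely. On the infinite cubic tree, assign integer heights so that the root has height zero and each node has one neighbor one level below and two neighbors one level above. The function $\xi^{-\text{height}}$ has Laplacian eigenvalue $\lambda(\xi)$. Its averages over spheres about the root satisfy the same two identities, so they equal $\varphi_\xi$. With $x=|\xi|$, it follows that $|\varphi_\xi|\le\varphi_x$ and $\varphi_x>0$. Finally, $\lambda(x)=(x-1)(2-x)/x>0$, and induction in~\eqref{e:Lam} gives $-\Delta\varphi_x(r)\ge\lambda(x)\varphi_x(r)/3$.
\end{proof}

We now prove the proposition. In this proof, $C$ and $c$ depend only on $\alpha$ and $\gamma$. Fix $\nu=\epsilon_0e^{\mathrm i\pi/3}$ with $\epsilon_0>0$ small. The equation $\sigma^2+(1+\alpha\nu)\sigma+\nu^2=0$ has a root $\sigma=-\nu^2(1+O(\epsilon_0))$. For this root, $\re\sigma>0$ and $G_\sigma(\nu/\eta)=0$.

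Since $\lambda(e^z)=z+O(z^2)$, the inverse function theorem gives, for $\epsilon_0$ small and every $\eta\ge1$, a number $\xi=e^{\zeta/\eta}$ with $\lambda(\xi)=\nu/\eta$, $|\zeta-\nu|\le\epsilon_0/4$, and $1<|\xi|\le1.1$. In particular, $\re\zeta\ge\epsilon_0/4$, $\lambda(|\xi|)\ge c/\eta$, and $|1-k_\xi|\le C/\eta$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $J\ge10$, put
\[
f(r):=\varphi_\xi(r)\,\psi(r/\eta-J),\qquad u:=\tfrac4\gamma G_\sigma(\Lambda)f.
\]
Lemma~\ref{l:sph} gives $|f(r)|\le e^{-cr/\eta}$. Together with the formula for $\varphi_\xi$ and $|1-\xi^{-r}|\le|\zeta|r/\eta$, this yields
\begin{equation}\label{e:peak}
1-|f(r)|\ge c\min\{1,r/\eta\},\qquad|1-f(r)|\le C\min\{1,r/\eta\}\qquad(r\ge1).
\end{equation}
Since $G_\sigma(\Lambda)\varphi_\xi=0$, the sequence $u$ vanishes outside $J\eta-2<r<(J+1)\eta+2$. For $r\ge J\eta-5$ and $0\le j\le3$, we have $\eta^j|\Delta^jf(r)|\le Ce^{-cJ}$. Indeed, the first term of $f$ is $k_\xi e^{-\zeta y}\psi(y-J)$ evaluated at $y=r/\eta$, and its derivatives of order at most three are bounded by $Ce^{-cJ}$ for $y\ge J-5$. The second term contributes at most $C\eta^3(0.55)^{J\eta}\le Ce^{-cJ}$, because $J\eta\ge J+\eta-1$. By~\eqref{e:Lam}, it follows that
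\begin{equation}\label{e:u}
|u(r)|+\eta|\Delta u(r)|\le Ce^{-cJ}\qquad\text{for all }r.
\end{equation}

Suppose that the girth is at least $(2J+7)\eta$, and let $Z:=\langle f\rangle$, so that $U=\langle u\rangle$. Both sequences are supported below half the girth. Hence $Z_{ik}=f(\dist(i,k))$ and $U_{ik}=u(\dist(i,k))$. For $r=\dist(i,k)\ge1$, \eqref{e:peak} and~\eqref{e:u} give
\[
|U_{il}-Z_{ik}U_{kl}|\le|U_{il}-U_{kl}|+|1-Z_{ik}||U_{kl}|\le Ce^{-cJ}\min\{1,r/\eta\}.
\]
By the first inequality in~\eqref{e:peak}, condition~\eqref{e:crit} holds for a sufficiently large $J=J(\alpha,\gamma)$. Lemma~\ref{l:mdp} completes the proof with $C_0=2J+7$. \qed

\subsection{Proof of Proposition~\ref{p:sharp}}\label{app:sharp}
Constants may now depend on $\alpha,\gamma,\epsilon$, but not on $N,g,\eta$. For $1<x<\sqrt2$, the set $\mathcal E_x:=\{\lambda(\xi):|\xi|=x\}$ is the ellipse with center $3$, real semi-axis $x+2/x<3$, and imaginary semi-axis $2/x-x$. Since $|z_\pm|=1$, $\re z_\pm=\alpha/2$, and $(x+2/x)^2=(2/x-x)^2+8$,
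\begin{equation}\label{e:ell}
\min_{\lambda\in\mathcal E_x}\re(z_\pm\lambda)=\frac{3\alpha}2-\sqrt{2\alpha^2+(2/x-x)^2}.
\end{equation}
This expression increases with $x$ and vanishes when $2/x-x=\alpha/2$, i.e., at $x=2^\kappa$.

\emph{Part (a).} We expand in non-backtracking walks, as in the analysis of mixing in~\cite{LPer}. Choose $\kappa'$ with $\kappa<\kappa'<\min\{\kappa+\epsilon,1/2\}$, and choose $x\in(2^\kappa,2^{\kappa'})$. Take $y\in(\sqrt2,2)$ so close to $\sqrt2$ that $x(y/2)^{2\kappa'}<1$. In particular, $y<2/x$. By (G1) and (G2), w.h.p.\ the eigenvalues of $W$ on the range of $\Pi$ have modulus at most $y+2/y$. From~\eqref{e:nb},
\begin{equation}\label{e:gen}
\sum_{r\ge0}u^rW_r=(1-u^2)(I-uW+2u^2I)^{-1}
\end{equation}
as power series. For each eigenvalue $\omega$ just mentioned, $1-u\omega+2u^2=(1-b_1u)(1-b_2u)$ with $|b_1|,|b_2|\le y$. Thus $\|W_r\Pi\|_2\le2(r+1)y^r$. Counting walks also gives $\|W_r\Pi\|_\infty\le3\cdot2^r$. A geometric mean with weights $1-2\kappa'$ and $2\kappa'$ yields
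\[
\|W_r\Pi\|_\infty\le\min\{3\cdot2^r,\ 2\sqrt N(r+1)y^r\}\le3N^{\kappa'}(r+1)\,2^r(y/2)^{2\kappa'r}.
\]
For $|\xi|=x$ and $u=\xi/2$, we have $I-uW+2u^2I=u(L-\lambda(\xi)I)$. After multiplication by $\Pi$, the series~\eqref{e:gen} converges at this $u$ and gives $\|(L-\lambda I)^{-1}\Pi\|_\infty\le CN^{\kappa'}$ on $\mathcal E_x$.

The ellipse encloses all nonzero eigenvalues of $L$, because $y+2/y<x+2/x$. Since~\eqref{e:ell} is positive, Cauchy's formula
\[
e^{-z_\pm tL}\Pi=\frac1{2\pi\mathrm i}\oint_{\mathcal E_x}e^{-z_\pm t\lambda}(\lambda I-L)^{-1}\Pi\,d\lambda
\]
gives $H(t)\le CN^{\kappa'}e^{-ct}$. Hence a constant multiple of $N^{\kappa'}$ is admissible, and Proposition~\ref{p:ges}(a) proves the claim.

\emph{Part (b).} We need walk counts up to length nearly $\log_2N$, far beyond the girth.

\begin{lemma}\label{l:count}
Let $r_0:=\lfloor\frac15\log_2N\rfloor$ and $K:=\lfloor\log_2(N/\ln^4N)\rfloor$. W.h.p., $\mathbb G(N,g)$ satisfies $\|W_r\|_{\max}\le3$ for $r\le r_0$, and $\|W_r\|_{\max}\le C\ln^{10}N$ for $r\le K$.
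\end{lemma}
\begin{proof}
In a connected graph with at most one cycle, at most three non-backtracking walks have given endpoints and length: one that uses no edge of the cycle, and one for each direction around it. The first bound therefore follows from (G1) and (G3).

For the second bound, we first work in the configuration model. A non-backtracking walk from $i$ is specified by a code, consisting of a choice among three half-edges followed by choices among two. There are at most $3\cdot2^K$ codes of length at most $K$. Put $m:=\lceil\ln N\rceil$. Fix nodes $i,k$ and $m$ such codes. Follow the walks in order, revealing the partner of a half-edge only when it is needed.

Call a reveal a hit if the partner belongs to $k$ or to a node already visited. Given the past, a reveal is a hit with probability at most $3(mK+2)/(3N-2mK)\le2mK/N$ for large $N$. If a walk uses a new edge and ends at $k$, then its last reveal is a hit. Otherwise, that reveal would lead to an unvisited node other than $k$, which the walk could leave only through another reveal. Thus, given the earlier walks, a walk uses a new edge and ends at $k$ with probability at most $2mK^2/N$. The probability that this happens to all $m$ walks, for some $i,k$ and some codes, is at most
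\[
N^2\bigl(3\cdot2^K\cdot2mK^2/N\bigr)^m\le N^2(C/\ln N)^m\to0.
\]
By (G1), w.h.p.\ no such sequence of walks exists in $\mathbb G(N,g)$. Selecting walks greedily then shows that, for each $i,k$, all non-backtracking walks of length at most $K$ from $i$ to $k$ lie in one set of at most $mK+1$ nodes.

For $r\le K\le6r_0$, cut these walks into six pieces of prescribed lengths at most $r_0$. There are at most $(mK+1)^5$ choices of the cut points and three choices of each piece. Hence $[W_r]_{ik}\le3^6(mK+1)^5\le C\ln^{10}N$.
\end{proof}

Fix $x\in(2^{\kappa-\epsilon},2^\kappa)$. By~\eqref{e:ell}, there is $\xi$ with $|\xi|=x$ such that $\lambda:=\lambda(\xi)$ satisfies $\re(z_+\lambda)<0$. With $\sigma=\eta\sigma'$, the equation $G_\sigma(\lambda)=0$ becomes
\[
\sigma'^2+(\alpha\lambda+1/\eta)\sigma'+\lambda^2=0.
\]
One root tends to $-z_+\lambda$ as $\eta\to\infty$. Hence there is $\eta_0\ge1$ such that this root satisfies $\re\sigma'\ge c$ for all $\eta\ge\eta_0$. If $g\ge C_0\eta_0$, then Proposition~\ref{p:girth} covers $1\le\eta\le\eta_0$. It remains to treat $\eta_0\le\eta\le N^{\kappa-\epsilon}$ on the event of Lemma~\ref{l:count}.

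Let $\tilde Z:=\sum_{r<K}\varphi_\xi(r)W_r$ and $\delta:=\lambda(x)/3$. The formula in Lemma~\ref{l:sph} gives $|\varphi_\xi(r)|\le Cx^{-r}$. Hence the walks of length at least $g/2$ contribute at most
\[
C\bigl(x^{-g/2}+x^{-r_0}\ln^{10}N\bigr)\le\delta/4
\]
to the modulus of any entry of $\tilde Z$, provided that $g$ and then $N$ are large. At most one shorter walk contributes to each entry. Its contribution is $1$ on the diagonal and, by Lemma~\ref{l:sph}, has modulus at most $1-\delta$ off the diagonal. Divide each column of $\tilde Z$ by its diagonal entry to obtain $Z$. Then
\[
|Z_{ik}|\le\frac{1-3\delta/4}{1-\delta/4}\le1-\frac\delta2\qquad(i\ne k).
\]
By~\eqref{e:Lam} and $G_\sigma(\lambda)=0$,
\begin{align*}
(L-\lambda I)\tilde Z&=2\varphi_\xi(K)W_{K-1}-\varphi_\xi(K-1)W_K,\\
G_\sigma(L)&=\eta\bigl(\alpha I+(L+\lambda I)/\sigma'\bigr)(L-\lambda I).
\end{align*}
Since $\|L\|_\infty=6$, it follows that
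\[
\|U\|_{\max}\le C\eta x^{-K}\ln^{10}N\le CN^{\kappa-\epsilon-\log_2x}\ln^{14}N\to0,
\]
uniformly over the range of $\eta$. Thus~\eqref{e:crit} holds for large $N$, and Lemma~\ref{l:mdp} completes the proof. \qed

\subsection{Proof of Proposition~\ref{p:adapt}}\label{app:adapt}
Here constants may depend on the problem, the graph, and the initial condition, but not on $t$. The mean gain $\hat\eta:=\frac1N\sum_i\eta^i$ has derivative
\[
b_t:=\frac1N\sum_i\min\{1,\|\mathcal L_i\theta_t\|_2\}\in[0,1].
\]
The vector $\Pi\eta_t$ solves a stable linear system with bounded input, so $|\eta^i_t-\hat\eta_t|\le C$. The gains are therefore bounded on bounded time intervals. The vector field is locally Lipschitz, and for bounded gains it grows at most linearly in $(\bar\theta,\bar v)$. Hence the solution is global.

Define $\hat x,\bar x,\bar u,B$ as in Appendix~\ref{app:ges}. Choose $\bar v_\circ$ with $\bar L\bar v_\circ=\bar F(\bar\theta^*)$, and put $\bar y:=\bar\Pi(\bar v-\bar v_\circ)$ and $E:=\diag(\eta^1,\dots,\eta^N)$. Since $\sum_i\eta^i\mathcal L_i\theta=\sum_i(\eta^i-\hat\eta)\mathcal L_i\theta$, inequality~\eqref{e:iss} gives
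\begin{equation}\label{e:mean2}
\frac{d^+}{dt}\|\hat x\|\le-\mu\|\hat x\|+C|\bar x|.
\end{equation}
The function $\hat\eta_t$ is nondecreasing. If it is bounded, let $k_t:=1$. Otherwise, let $k_t:=\hat\eta_t$ and consider only times with $k_t\ge1$. In both cases, $E-kI$ and $E^2/k-kI$ are bounded, and $0\le\dot k\le1$. The vector $\zeta:=(\bar x,\bar y/k)$ satisfies
\[
\dot\zeta=-k(B\otimes\bar L)\zeta+\begin{bmatrix}\bar\Pi\bar u-\alpha\bar\Pi(\bar E-kI)\bar L\bar x\\\bar\Pi(\bar E^2/k-kI)\bar L\bar x-\dot k\,\bar y/k^2\end{bmatrix}.
\]
The matrix $-B\otimes\bar L$ is Hurwitz on pairs of vectors in the range of $\bar\Pi$. Let $\|\cdot\|_*$ be the square root of a quadratic Lyapunov function for it. The bound on $\bar u$ in~\eqref{e:two} then gives
\[
\frac{d^+}{dt}\|\zeta\|_*\le-(ck-C\dot k)\|\zeta\|_*+C|\bar x|+C_1\|\hat x\|
\]
for some $C_1>0$. For $V:=\|\zeta\|_*+(2C_1/\mu)\|\hat x\|$, adding~\eqref{e:mean2} yields
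\begin{equation}\label{e:V}
\frac{d^+}{dt}V\le-(ck-C\dot k)\|\zeta\|_*-C_1\|\hat x\|+C|\bar x|.
\end{equation}

Suppose that $\hat\eta_t\to\infty$. Since $|\bar x|\le C\|\zeta\|_*$, \eqref{e:V} gives $d^+V/dt\le-\mu V/2$ for all large $t$. Then $b_t$ decays exponentially, so $\hat\eta_t$ is bounded, a contradiction.

Therefore $\hat\eta_t$ converges, $b$ is integrable, and $k=1$. Let $s_t:=\max_i\|\mathcal L_i\theta_t\|_2$. By connectivity, $c|\bar x_t|\le s_t\le CV_t$. Moreover,
\[
s_t=\min\{1,s_t\}\max\{1,s_t\}\le Nb_t(1+CV_t).
\]
Hence~\eqref{e:V} becomes $d^+V/dt\le-cV+Cb_t(1+V)$. By Gr\"onwall's inequality, $V$ is bounded, and consequently
\[
V_t\le e^{-ct}V_0+C\int_0^te^{-c(t-t')}b_{t'}\,dt'.
\]
The right-hand side tends to zero and is integrable. Thus $\bar\theta_t\to\bar\theta^*$, and $\bar v_t$ converges because its derivative is integrable. Finally, the input of the stable system for $\Pi\eta_t$ tends to zero, so every $\eta^i_t$ converges to $\lim_t\hat\eta_t$. \qed

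\end{document}
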